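# A Short Proof of the Limit Theorem for Minimum Density Power Divergence Estimation

Claude

*Autonomous unpublished manuscript*

SUMMARY

Basu, Harris, Hjort & Jones (1998) showed that, under smoothness and domination conditions of Cramér type, the density power divergence criterion has a consistent and asymptotically normal local minimiser, whether or not the model is correct. A short proof is given under the same conditions, for every $\alpha\ge 0$ and any fixed number of parameters. The criterion is minimised over a ball of radius $n^{-1/2}$ centred at the minimiser of its quadratic approximation. One comparison of two function values then gives existence, consistency and the limit distribution together. The proof needs no preliminary consistency or rate argument, no expansion of the estimating equation, no fixed point theorem and no convexity. The minimiser is also shown to be locally unique with probability tending to one, and an example shows that the conditions do not guarantee a global minimiser.

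*Some key words:* Asymptotic normality; Divergence; Local minimiser; M-estimation; Quadratic approximation.

## 1. INTRODUCTION

Minimum density power divergence estimation, introduced by Basu, Harris, Hjort & Jones (1998), is a robust extension of maximum likelihood. Inference with the method rests on their Theorem 2.2, in the numbering of the longer preprint version. This states that, under five regularity conditions, there is a consistent estimator which is asymptotically normal with a sandwich covariance matrix. For the proof they refer to the likelihood argument of Lehmann (1983, Theorem 6.4.1); see also Basu, Shioya & Park (2011, Ch. 9). That argument has two stages. An expansion of the criterion on small spheres about the target produces a consistent root. The estimating equation is then expanded, and the resulting random linear system is solved in the limit. The same plan remains in use for related divergences (Okhrin & Zografos, 2026).

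Several other routes are available. A root can be obtained from Brouwer's theorem (Aitchison & Silvey, 1958) or from the contraction theorem (Yuan & Jennrich, 1998, Jacod & Sørensen, 2018). Kuchibhotla (2018) uses the latter to obtain the root and its linear expansion at once. Pollard (1984, Ch. VII) and van der Vaart (1998, Theorem 5.23) start from a consistent estimator, establish its rate, and then compare it with the minimiser of a quadratic. Juárez & Schucany (2006) apply van der Vaart's theorem to the density power divergence under different conditions. For convex criteria, Hjort & Pollard (1993) show that the comparison alone suffices, but the density power divergence criterion is not convex in general.

The present paper shows that the comparison alone suffices here too. The theorem asks for a local minimiser, so we may choose where to look for one. We look in a ball of radius $n^{-1/2}$ about a point which is already known to have the required limit distribution. The comparison shows that the minimiser over this ball is only $o_p(n^{-1/2})$ from the centre. It therefore shares the limit distribution of the centre, and it is an interior point. The comparison inequality is borrowed from the work just cited, Lemma 2 of Hjort & Pollard (1993) being the closest precedent. Our contribution is the arrangement which makes the surrounding steps unnecessary.

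In §2 we state the theorem and prove it in full. Section 3, which is not needed for the proof, relates the estimator to other roots and minimisers. The available proofs are compared in §4.

## 2. THE LIMIT THEOREM

### 2·1. *The estimator and the conditions*

Let $X_1,\ldots,X_n$ be a random sample from a distribution $G$ with density $g$, and let $\{f_t: t\in\Omega\subset R^s\}$ be a family of densities which need not contain $g$. Integrals are with respect to Lebesgue measure, or counting measure for discrete models. For $\alpha>0$ the divergence is

$$
d_\alpha(g,f)=\int\Big\{f^{1+\alpha}-\Big(1+\frac1\alpha\Big)gf^\alpha+\frac1\alpha g^{1+\alpha}\Big\},
$$

and $d_0(g,f)=\int g\log(g/f)$. Fix $\alpha\ge0$. The best fitting parameter $\theta$ is the value of $t$ at which $d_\alpha(g,f_t)$ attains its finite minimum. The sample criterion is

$$
H_n(t)=n^{-1}\sum_{i=1}^nV_t(X_i),\qquad V_t(x)=\int f_t^{1+\alpha}-\Big(1+\frac1\alpha\Big)f_t^\alpha(x),
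$$

with $V_t(x)=-\log f_t(x)$ when $\alpha=0$. Write $u_t=\partial\log f_t/\partial t$ and $i_t=-\partial u_t/\partial t^T$. The estimating equation is

$$
U_n(t)=\int u_tf_t^{1+\alpha}-n^{-1}\sum_{i=1}^nu_t(X_i)f_t^\alpha(X_i)=0. \tag{2.1}
$$

Let $K$ be the covariance matrix of $u_\theta(X)f_\theta^\alpha(X)$ under $G$, and let $J=J(\theta)$, where

$$
J(t)=\int u_tu_t^Tf_t^{1+\alpha}+\int(i_t-\alpha u_tu_t^T)(g-f_t)f_t^\alpha. \tag{2.2}
$$

As the original statement presupposes, the integrals defining $J$ and $K$ are taken to exist and be finite. Expectations are under $G$. The conditions of Basu et al. (1998) are as follows.

A1: The densities $g$ and $f_t$, $t\in\Omega$, are all positive on the same set $A$ and zero elsewhere.

A2: For almost every $x\in A$, the function $t\mapsto f_t(x)$ has three continuous derivatives on an open set $\omega\subset\Omega$ containing $\theta$.

A3: The function $t\mapsto\int f_t^{1+\alpha}$ is three times differentiable, and differentiation may be carried out inside the integral.

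A4: The matrix $J(t)$ is positive definite for $t\in\omega$.

A5: For all $j,k,l$ and $t\in\omega$, $|\partial^3V_t(x)/\partial t_j\partial t_k\partial t_l|\le M_{jkl}(x)$, where $EM_{jkl}(X)<\infty$.

Shrinking $\omega$ if necessary, we take it to be a ball centred at $\theta$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\lambda>0$ for the smallest eigenvalue of $J$.

THEOREM 2·1. *Under A1–A5, with $J$ and $K$ finite, there is a sequence $\widehat\theta_n$ which, with probability tending to one, is a local minimiser of $H_n$ and a solution of (2.1), and for which*

*(i) $\widehat\theta_n\to\theta$ in probability;*

*(ii) $n^{1/2}(\widehat\theta_n-\theta)\to_d N(0,J^{-1}KJ^{-1})$.*

### 2·2. *Proof of the theorem*

*The expansion.* Let $a(x)$ and $b(x)$ be the gradient and Hessian of $V_t(x)/(1+\alpha)$ at $t=\theta$. By A1–A3, with the subscript $\theta$ suppressed,

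$$
a(x)=\int uf^{1+\alpha}-u(x)f^\alpha(x),
$$

$$
b(x)=\int uu^Tf^{1+\alpha}-\int(i-\alpha uu^T)f^{1+\alpha}+\{i(x)-\alpha u(x)u^T(x)\}f^\alpha(x).
$$

These formulae also hold for $\alpha=0$, when their constant terms are derivatives of $\int f_t=1$ and so vanish. Thus $a(X)$ has covariance matrix $K$, and $Eb(X)=J$ by (2.2). The same differentiation at any $t\in\omega$ gives $\nabla H_n(t)=(1+\alpha)U_n(t)$. With $M=\sum_{j,k,l}M_{jkl}$, Taylor's formula and A5 give, for $\theta+h\in\omega$,

$$
\Big|\frac{V_{\theta+h}(x)-V_\theta(x)}{1+\alpha}-h^Ta(x)-\tfrac12h^Tb(x)h\Big|\le M(x)|h|^3. \tag{2.3}
$$

Taking expectations, and using the definition of $\theta$, we have

$$
0\le d_\alpha(g,f_{\theta+h})-d_\alpha(g,f_\theta)=E\{V_{\theta+h}(X)-V_\theta(X)\}=(1+\alpha)h^TEa(X)+O(|h|^2)
$$

for all small $h$, which forces $Ea(X)=0$. The sample mean of $a$ is $U_n(\theta)$. Hence, by the central limit theorem, the point $\widetilde\theta_n=\theta-J^{-1}U_n(\theta)$ satisfies

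$$
n^{1/2}(\widetilde\theta_n-\theta)\to_dN(0,J^{-1}KJ^{-1}). \tag{2.4}
$$

By the law of large numbers, the sample means $\bar b_n$ and $\bar M_n$ of $b$ and $M$ converge to $J$ and $EM(X)$.

*The comparison.* Let $B_n$ be the closed ball with centre $\widetilde\theta_n$ and radius $n^{-1/2}$. Its points lie within $r_n=|\widetilde\theta_n-\theta|+n^{-1/2}=O_p(n^{-1/2})$ of $\theta$, so $B_n\subset\omega$ with probability tending to one. On that event let $\widehat\theta_n$ minimise the continuous function $H_n$ over $B_n$; otherwise set $\widehat\theta_n=\theta$.

Average (2.3) over the sample, replace $\bar b_n$ by $J$, and complete the square. For $t\in B_n\subset\omega$ this gives

$$
\frac{H_n(t)}{1+\alpha}=c_n+\tfrac12(t-\widetilde\theta_n)^TJ(t-\widetilde\theta_n)+R_n(t), \tag{2.5}
$$

where $c_n$ does not depend on $t$ and

$$
|R_n(t)|\le\rho_n=\|\bar b_n-J\|r_n^2+\bar M_nr_n^3=o_p(n^{-1}).
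$$

Since $H_n(\widehat\theta_n)\le H_n(\widetilde\theta_n)$, equation (2.5) yields

$$
\tfrac12\lambda|\widehat\theta_n-\widetilde\theta_n|^2\le2\rho_n=o_p(n^{-1}). \tag{2.6}
$$

Thus $n^{1/2}(\widehat\theta_n-\widetilde\theta_n)\to0$ in probability. With probability tending to one, $\widehat\theta_n$ is therefore interior to $B_n$, and so is a local minimiser of $H_n$ and a solution of (2.1). By (2.4) it satisfies (ii), which implies (i). □

The minimiser can be chosen measurably, as usual. Lemma 2 of Jennrich (1969) states that a real function which is measurable in the data, and continuous in a parameter ranging over a compact Euclidean set, has a measurable minimiser. It applies to $v\mapsto H_n(\widetilde\theta_n+n^{-1/2}v)$ on $|v|\le1$.

It is worth seeing why convexity can be dropped from the argument of Hjort & Pollard (1993), who use the same ball centre. They need convexity to make a pointwise approximation uniform, and to rule out minimisers outside the ball. Here (2.3) supplies the uniformity, and points outside the ball are irrelevant to the existence of a local minimiser.

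## 3. LOCAL AND GLOBAL MINIMISERS

### 3·1. *Local uniqueness*

Like Lehmann's spheres, the ball $B_n$ depends on the unknown $\theta$. The following standard supplement shows that the resulting estimator does not depend on this device.

PROPOSITION 3·1. *Under the conditions of Theorem 2·1 there is a fixed closed ball $B$ about $\theta$ such that, with probability tending to one, $\widehat\theta_n$ is the only solution of (2.1) in $B$ and the only minimiser of $H_n$ over $B$. Consequently any consistent sequence of solutions of (2.1), or of local or global minimisers of $H_n$, equals $\widehat\theta_n$ with probability tending to one and satisfies (ii).*

*Proof.* Take $B\subset\omega$ with radius $\delta>0$ such that $\delta EM(X)<\lambda$. For $t\in B$ and any unit vector $e$, the mean value theorem and A5 give

$$
\frac{e^T\nabla^2H_n(t)e}{1+\alpha}\ge\lambda-\|\bar b_n-J\|-\delta\bar M_n.
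$$

The right side is free of $t$ and $e$, and has a positive limit. With probability tending to one, $H_n$ is thus strictly convex on $B$, and its stationary point $\widehat\theta_n$ is its only stationary point and only minimiser there. Any consistent sequence lies in the interior of $B$ with probability tending to one, and a minimiser in the interior is stationary. □

### 3·2. *An example with no global minimiser*

The estimator is often described as the minimiser of $H_n$. Proposition 3·1 covers the global minimiser whenever it exists and is consistent. However, Theorem 2·1 would be false under A1–A5 if 'local' were replaced by 'global'. To see this we adapt the unbounded likelihood example of Kiefer & Wolfowitz (1956).

Write $\phi_{\mu,\sigma}$ for the $N(\mu,\sigma^2)$ density. Let $g=\phi_{0,1}$ and, for $t=(\mu,\sigma)\in R\times(0,\infty)$, let

$$
f_t=(1-p)\phi_{\mu,1}+p\,\phi_{\mu,\sigma},\qquad p=\min(1,2\sigma^{1/2}).
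$$

The family is identifiable, since the mean determines $\mu$ and the rate of decay of the characteristic function determines $\sigma$. Hence $\theta=(0,1)$ is the unique best fitting parameter. Near $\theta$ the family is the ordinary normal model. There the first three derivatives of $V_t(x)$ are bounded by a multiple of $1+x^2$, and $J(t)$ is continuous and positive definite. So A1–A5 hold and $K$ is finite.

Now fix the sample, put $\mu=X_1$ and let $\sigma\to0$, so that $p\to0$ and $p/\sigma\to\infty$. For $\alpha>0$ there are positive constants $c$ and $C$, depending only on $\alpha$, with $f_t^\alpha(X_1)\ge c(p/\sigma)^\alpha$ and $\int f_t^{1+\alpha}\le C\{1+p(p/\sigma)^\alpha\}$. Therefore

$$
H_n(t)\le C+(Cp-c/n)(p/\sigma)^\alpha\to-\infty.
$$

For $\alpha=0$ the limit is the same, because $f_t(X_1)\to\infty$ while every $f_t(X_i)$ stays bounded away from zero. As $H_n$ is finite at every $t$, it has no global minimiser for any sample.

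## 4. CONCLUDING REMARKS

The proof in §2·2 uses one Taylor expansion, the classical limit theorems, and the fact that a continuous function attains its minimum on a closed ball. Its first half identifies the moments of $a$ and $b$, which any proof must do. The remainder consists of (2.5) and (2.6). Table 1 lists what the other approaches require in place of, or in addition to, these two displays.

Table 1: *Ingredients of proofs of Theorem 2·1.*

| Approach | Consistency proved first | Function expanded | Further ingredient |
|---|---|---|---|
| Lehmann (1983) | Yes | $H_n$, then $U_n$ | Limit lemma for random linear systems |
| Pollard (1984), van der Vaart (1998) | Yes | $H_n$ | Separate proof of the $n^{-1/2}$ rate |
| Kuchibhotla (2018) | No | $U_n$ | Jacobian bound on a ball, self-mapping check, contraction theorem |
| Hjort & Pollard (1993) | No | $H_n$ | Convexity, here to be proved locally first, and its use outside the ball |
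| §2·2 | No | $H_n$ | None |

The longer arguments have other merits. The contraction method handles estimating functions which are not gradients, and gives local uniqueness along the way, whereas we add it separately in §3·1. The empirical process and convexity methods allow nonsmooth criteria. Our claim of simplicity concerns Theorem 2·1 under its own conditions.

The view that asymptotic normality comes from a nearly quadratic criterion goes back to Le Cam; see Spokoiny (2012) and Geyer (2013). We do not know of an earlier proof of this theorem arranged as in §2·2, although so elementary a device may well have been used for other estimators.
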